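# Collapse of the iterated bootstrap: The Grenander estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Draw $n$ observations from the Grenander estimator, refit the estimator, and repeat. One such step is known to be an inconsistent bootstrap. We determine the effect of $k$ steps, for every nonincreasing density. On the scale of $n^{2/3}$ generations, the fitted distribution function converges almost surely to the unique solution of $u_\tau=\kappa u_x^{2/3}|u_{xx}|^{-1/3}$, where $\kappa$ is a universal constant. The fit remains consistent if and only if $k=o(n^{2/3})$, and it collapses to the origin if and only if $k/n^{2/3}\to\infty$. For $k$ up to almost $n$, the collapse follows an explicit law that does not depend on the true density. Fresh data keep all generations consistent if and only if their expected number per generation is of larger order than $n^{1/3}$. Short runs yield asymptotically exact confidence intervals for the density at a point.

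## 1. Introduction

Let $f$ be a nonincreasing density on $[0,\infty)$, with distribution function $F$. Given a sample of size $n$, the nonparametric maximum likelihood estimator (NPMLE) of $F$ is the least concave majorant $\tilde F_n$ of the empirical distribution function (EDF). Its left derivative $\tilde f_n$ is the estimator of Grenander (1956). If $f$ is continuously differentiable near $t_0>0$ and $f'(t_0)<0$, then by Prakasa Rao (1969),

$$
n^{1/3}\{\tilde f_n(t_0)-f(t_0)\}\Rightarrow |4f(t_0)f'(t_0)|^{1/3}\,\mathbb C, \tag{1.1}
$$

where $\mathbb C$ maximizes $\mathbb W(h)-h^2$ for a standard two-sided Brownian motion $\mathbb W$.

Resampling from the EDF does not reproduce (1.1) [Kosorok (2008)]. Sen, Banerjee and Woodroofe (2010) found that resampling from $\tilde F_n$ fails as well, although $\tilde F_n$ belongs to the model. In their limit, Brownian motion is added to a parabola, the concave majorant is taken, and both operations are then performed a second time. Consistency can be restored by smoothing or by reducing the resample size, as they showed, or by the methods of Cattaneo, Jansson and Nagasawa (2020, 2024).

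These remedies replace the maximum likelihood bootstrap. Here we ask what that bootstrap does to the model, and whether its error washes out or accumulates under repetition. Put $F_0=F$, and let $F_k$ be the NPMLE computed from $n$ observations drawn from $F_{k-1}$. Then $F_1=\tilde F_n$, and $F_2$ is the bootstrap estimator of Sen, Banerjee and Woodroofe.

Such chains underlie the iterated bootstrap [Hall and Martin (1988)]. They also describe models trained on their own output, whose deterioration is called model collapse [Shumailov et al. (2024)]. Suresh, Thangaraj and Khandavally (2024) give rates for discrete and Gaussian models; the Gaussian time scale is $n$ generations. Bertrand et al. (2024) and Seddik et al. (2024) study the effect of adding real data, and Turgeman and Tirer (2026) give a sharp criterion in the Gaussian case. With accumulating data, Barzilai and Shamir (2025) prove stability for regular parametric families and construct irregular families that collapse quickly. Khelifa, Turner and Venkataramanan (2026) identify a limiting law for diffusion models in an error-free regime. We know of no earlier scaling limit for a nonparametric maximum likelihood estimator.

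Our main result is that $F_k(x)$ converges, when $k/n^{2/3}\to\tau$, to the deterministic solution $u(\tau,x)$ of

$$
u_\tau=\kappa\,u_x^{2/3}\,|u_{xx}|^{-1/3},\qquad u(0,\cdot)=F. \tag{1.2}
$$

No regularity of $f$ is needed. On longer time scales the chain forgets $F$. For $n^{2/3}\ll k\le n(\log n)^{-500}$, the $p$th quantile of $F_k$ is

$$
\exp\Big\{-(1+o(1))\,\frac{4\kappa^3}{27p^2}\,\frac{k^3}{n^2}\Big\}. \tag{1.3}
$$

The iterated EDF bootstrap, in contrast, stays close to $F$ for all $k=o(n)$. Thus imposing a correct shape constraint shortens the life of the chain by a factor $n^{1/3}$. We also find how much fresh data is needed to stop the drift, and we use the initial speed of the drift to estimate the limit law in (1.1).

The exponent $2/3$ is suggested by the distance between the EDF and its majorant [Kiefer and Wolfowitz (1976), Wang (1994)]. Those results cannot be iterated, because they require a smooth, strictly concave distribution function, and every $F_k$ with $k\ge1$ is piecewise linear. In fact, they predict the wrong constant in (1.2).

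Our proof follows the general plan of stochastic homogenization. The closest precedent is the limit shape theorem for convex hull peeling of Calder and Smart (2020), from which we take the idea of using affine invariance to reduce the problem to one parabola. The passage to the limit is the method of Barles and Souganidis (1991). The difficulty particular to resampling is that the noise in one step, of order $n^{-1/2}$, is much larger than the drift and is correlated across the whole line. We handle it by an induction over time scales.

Section 2 proves a comparison principle for the chain. Section 3 establishes (1.2) and (1.3). Confidence intervals and fresh data are treated in Section 4, and Section 5 discusses the results. Three lemmas are proved in the Appendix.

## 2. Uniform comparison

Throughout, $F$ is any distribution function with $F(0)=0$ and a nonincreasing density, and $\|\cdot\|$ is the supremum norm. Write $L_Jg$ for the least concave majorant of $g$ on an interval $J$. Its value at $x$ is the supremum of the values at $x$ of chords of $g$. The operator $L_J$ is monotone and is a contraction for $\|\cdot\|$. It commutes with the addition of affine functions and with affine changes of variable.

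We allow each observation to come from $F$ with probability $\lambda=\lambda_n\in[0,1]$. The chain of the Introduction has $\lambda=0$. Let $U_1,U_2,\ldots$ be the EDFs of independent uniform samples of size $n$, extended to $\mathbb R$ by $U_k(y+1)=U_k(y)+1$. By the quantile transformation, the chain may be defined by

$$
F_k=L_{[0,\infty)}\big(U_k\circ[(1-\lambda)F_{k-1}+\lambda F]\big). \tag{2.1}
$$

Unless stated otherwise, $F_0=F$. Put

$$
U_{j,m}=U_{j+m}\circ\cdots\circ U_{j+1},\qquad \Pi_k(s)=nU_k(s/n),\qquad \Pi_{j,m}(s)=nU_{j,m}(s/n).
$$

Almost sure statements hold for any joint construction of the chains for different $n$. Constants $C$ may change from line to line.

### 2.1. The Brownian iteration

Let $\mathbb W_1,\mathbb W_2,\ldots$ be independent standard two-sided Brownian motions, and define

$$
\mathbb Z_0(h)=-h^2/2,\qquad \mathbb Z_m=L_{\mathbb R}(\mathbb Z_{m-1}+\mathbb W_m),\qquad V_m=\mathbb Z_m(0)\ge0.
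$$

The variable $D=\sup_h\{|\mathbb W(h)|-h^2\}$ has an exponentially bounded tail, and $\sup_h\{|\mathbb W(h)|-\delta h^2\}$ is distributed as $\delta^{-1/3}D$. Hence $\mathbb Z_m(h)$ has finite moments of all orders.

**Proposition 2.1.** *The limit $\kappa=\lim_m EV_m/m$ exists, and $0<\kappa<\infty$. For each $\varepsilon>0$ there is a $c>0$ such that $P[|V_m-\kappa m|>\varepsilon m]\le2e^{-c\sqrt m}$ for all large $m$.*

*Proof.* Let $V_m^c$ be the value at $0$ when the iteration starts from $-ch^2/2$. Scaling and translation of Brownian motion give

$$
V_m^c\overset d=c^{-1/3}V_m,\qquad \mathbb Z_m(h)+\frac{h^2}2-\sum_{j\le m}\mathbb W_j(h)\overset d=V_m. \tag{2.2}
$$

In particular, $E\mathbb Z_m(h)=EV_m-h^2/2$. The value at $0$ after $m'$ further steps is a supremum of affine functionals of $\mathbb Z_m$. Jensen's inequality, applied conditionally on the later Brownian motions, gives $EV_{m+m'}\ge EV_m+EV_{m'}$. So $\kappa$ exists in $[0,\infty]$ and equals $\sup_m EV_m/m$. It is positive because $2V_1\ge[\mathbb W_1(1)+\mathbb W_1(-1)-1]_+$.

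We next prove concentration. The number $L_{\mathbb R}g(x)$ is the supremum of $\int g\,d\pi$ over finitely supported laws $\pi$ with mean $x$. Therefore

$$
V_m^c=\sup_N\{\Gamma(N)-cv(N)/2\},\qquad \Gamma(N)=\sum_{j=1}^m\int\mathbb W_j\,d\pi_{m+1-j}.
$$

Here $N$ ranges over finitely valued martingales $0=N_0,\ldots,N_m$, the law of $N_i$ is $\pi_i$, and $v(N)=\int h^2\,d\pi_m$. Each $\Gamma(N)$ is centered Gaussian, with variance at most $\sum_i\int|h|\,d\pi_i\le m\sqrt{v(N)}$. Thus

$$
S=\sup_N\frac{\Gamma(N)}{1+v(N)/2}
$$

is the supremum of a separable centered Gaussian process with variances at most $m$. For $c>0$, the events $\{S>c\}$ and $\{V_m^c>c\}$ coincide. By (2.2), $S\overset d=V_m^{3/4}$. Gaussian concentration [Ledoux (2001), Theorem 7.1] now gives

$$
P\big[|V_m^{3/4}-EV_m^{3/4}|>y\big]\le2e^{-y^2/(2m)}. \tag{2.3}
$$

Put $a_m=(EV_m^{3/4})^{4/3}$ and $b_m=a_m+m$. Then (2.3) implies

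$$
E|V_m-a_m|^4\le Cm^2b_m. \tag{2.4}
$$

To see that $\kappa$ is finite, let $Y(h)=\mathbb Z_m(h)+h^2/2-a_m$. By (2.2) and (2.4), $EY(h)^4\le Cm^2(b_m+h^2)$. Concavity of $\mathbb Z_m$ gives

$$
|Y(h)|\le1+3\max\{|Y(i)|: i\text{ an integer},\ |i-h|\le2\}.
$$

It follows that

$$
E\sup_h\frac{Y(h)^4}{(b_m+h^2)^4}\le Cm^{-4}+C\sum_i\frac{m^2}{(m+i^2)^3}\le Cm^{-1/2}.
$$

Let $\eta=m^{-1/10}$. With probability tending to one, for all $h$,

$$
a_m-\eta b_m-(1+2\eta)\frac{h^2}2\le\mathbb Z_m(h)\le a_m+\eta b_m-(1-2\eta)\frac{h^2}2.
$$

Run $m$ more steps from the upper parabola. By (2.2) and (2.4), $V_{2m}\le2a_m+C\eta b_m$ with probability tending to one. Also $V_{2m}\ge a_{2m}-\eta b_{2m}$ with probability tending to one. Hence $b_{2m}\le2b_m(1+Cm^{-1/10})$ for large $m$. So $b_m/m$ is bounded along powers of two, and $\kappa<\infty$ by (2.4).

Finally, $a_m\le EV_m\le\kappa m$, so (2.4) gives $a_m/m\to\kappa$. The tail bound follows from (2.3). $\square$

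*Remark.* The constant $\kappa$ is strictly larger than the one-step value $EV_1$. To see this, take the endpoints of an optimal chord at $0$ for $\mathbb Z_0+\mathbb W_2$. Let $X$ be the value at $0$ of the chord of $\mathbb Z_1+\mathbb W_2$ with those endpoints. Then $EX=2EV_1$ and $V_2\ge\max(X,0)$. The chord is nondegenerate with positive probability. For every $c$, the independent event that $\mathbb Z_1(h)\le1-c|h|$ for all $h$ also has positive probability. Thus $P[X<0]>0$, and $\kappa\ge EV_2/2>EV_1$.

### 2.2. Short runs

Let $\ell=(\log n)^2$ and $m_0=\lceil\ell^{15}\rceil$. Powers of $\ell$ have not been optimized. Call a quadruple of integers $(j,m,s,M)$ *admissible* if

$$
m_0\le m\le2m_0,\qquad 0\le j\le n-m,\qquad \ell^{200}\le M\le\ell n^{1/3}.
$$

For such a quadruple, set $R=M^{1/3}$ and define, on $[-R,R]$,

$$
Q_0(h)=s+M^2h-Mh^2/2,\qquad Q_i=L_{[-R,R]}(\Pi_{j+i}\circ Q_{i-1}).
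$$

**Lemma 2.2.** *There are numbers $\varepsilon_n\to0$ and events $\Omega_n$, determined by $U_1,\ldots,U_n$, such that $P(\Omega_n^c)=O(n^{-2})$ and the following hold on $\Omega_n$. For all $0\le j<j+m\le n$ and all real $s,s'$,*

$$
|\Pi_{j,m}(s')-\Pi_{j,m}(s)-(s'-s)|\le\ell\big(m+\sqrt{m|s'-s|}\big). \tag{2.5}
$$

*For all admissible quadruples,*

$$
|Q_m(0)-\Pi_{j,m}(s)-\kappa mM|\le\varepsilon_nmM. \tag{2.6}
$$

By periodicity, (2.5) implies

$$
\sup_y|U_{j,m}(y)-y|\le2\ell\sqrt{m/n}. \tag{2.7}
$$

The next lemma transfers (2.6) to a chain that is controlled only on $[-R,R]$.

**Lemma 2.3.** *Fix $\varepsilon,C_0>0$. For large $n$, the following holds on $\Omega_n$ for every admissible quadruple. Let $J=[-b_0,\infty)$ with $0\le b_0\le C_0M$, and let $|d|\le C_0M$. Let $\Phi,\Phi_0,\ldots,\Phi_m$ be bounded, concave, nondecreasing functions on $J$ with*

$$
\Phi_i=L_J\big(\Pi_{j+i}\circ[(1-\lambda)\Phi_{i-1}+\lambda\Phi]\big).
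$$

(i) *If $\Phi_0\le Q_0$ and $\lambda(\Phi-s+n/\ell)\le d$ on $J\cap[-R,R]$, then*

$$
\Phi_m(0)\le\Pi_{j,m}(s)+m\{d+(\kappa+\varepsilon)M\}.
$$

(ii) *If $[-R,R]\subset J$, and $\Phi_0\ge Q_0$ and $\lambda(\Phi-s-n/\ell)\ge d$ on $[-R,R]$, then*

$$
\Phi_m(0)\ge\Pi_{j,m}(s)+m\{d+(\kappa-\varepsilon)M\}.
$$

Both lemmas are proved in the Appendix.

### 2.3. Runs of any length

A logarithmic coordinate lets us treat (1.2) and (1.3) together. Let $\Lambda\ge1$ and $a\in[0,1]$ depend on $n$, and suppose that

$$
K:=n^{2/3}\Lambda^{1/3}\le n\ell^{-250}.
$$

Put $t_j=j/K$, $x(z)=e^{\Lambda z}-a$ and $u_j(z)=F_j(x(z))$, with $u_j(z)=-\infty$ if $x(z)<0$.

Let $G(t,z)$ be a $C^2$ function, not depending on $n$, on a compact rectangle $[t',t'']\times I$ with $t'\ge0$. Let $\gamma>0$, and assume that $G_z\ge\gamma$ and $G_z-G_{zz}/\Lambda\ge\gamma$ for large $n$. Define

$$
H_\Lambda G=\kappa\,G_z^{2/3}(G_z-G_{zz}/\Lambda)^{-1/3}.
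$$

Write $G_j=G(t_j,\cdot)$ and $j_0=\lceil t'K\rceil$. Let $I_\gamma$ be the set of points of $I$ within $\gamma$ of an endpoint.

**Proposition 2.4.** (i) *Suppose that for large $n$, at all points of the rectangle with $x(z)\ge0$,*

$$
G_t\ge H_\Lambda G+\lambda K\{F(x(z))-G+\gamma\}+\gamma. \tag{2.8}
$$

*Then there is a nonrandom $n_0$ such that the following holds on $\Omega_n$, for $n\ge n_0$ and every concave initial distribution function $F_0$. If*

$$
u_{j_0}\le G_{j_0}\ \text{ on } I,\qquad u_j\le G_j-\gamma\ \text{ on } I_\gamma\ \text{ whenever } t'\le t_j\le t'', \tag{2.9}
$$

*then, for all $m\ge m_0$ with $t_{j_0+m}\le t''$,*

$$
u_{j_0+m}\le U_{j_0,m}\circ G_{j_0}+G_{j_0+m}-G_{j_0}+\frac m{\ell K}\quad\text{on } I. \tag{2.10}
$$

*In particular, $u_{j_0+m}\le G_{j_0+m}+o(1)$ uniformly.*

(ii) *The same holds with the inequalities in (2.8)–(2.10) reversed and the signs of the added terms $\gamma$ and $m/(\ell K)$ changed.*

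*Proof.* We prove (i). For $g\in C^2(I)$, put $|g|_*=\max(\|g\|,\|g'\|,\|g''\|/\Lambda)$. Let $i_*=\lceil\log_2n\rceil$, so that $i_*/\ell\to0$. We establish the following statement by induction on $i=0,\ldots,i_*$.

$(S_i)$ *Let $j\ge j_0$, $m_0\le m\le2^{i+1}m_0$, $t_{j+m}\le t''$ and $|g|_*\le(i_*-i)/\ell$. If $u_j\le\Psi:=G_j+g$ on $I$, then*

$$
u_{j+m}\le U_{j,m}\circ\Psi+G_{j+m}-G_j+\frac{im}{\ell^2K}\quad\text{on } I. \tag{2.11}
$$

The case $i=i_*$, $g=0$ gives (2.10), and the last assertion then follows from (2.7). All estimates below are uniform in $i,j,m,g$ and in the point $z_0\in I$ at which (2.11) is checked.

*The case $i=0$.* By (2.7), the right side of (2.11) is $G_{j+m}+o(1)$. So (2.9) covers $z_0\in I_\gamma$. We may therefore assume that $z_0\notin I_\gamma$ and that $x_0=x(z_0)\ge0$.

The function $H_\Lambda G$ is bounded above and away from zero, uniformly in large $n$. Fix $\delta>0$ smaller than both $\gamma$ and its lower bound. Evaluate $H=H_\Lambda G$ and $G_t$ at $(t_j,z_0)$, define $\psi$ by $\psi(x(z))=n\Psi(z)$, and set

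$$
M=\Big\lfloor\frac{n(H+\delta)}{\kappa K}\Big\rfloor,\quad s=\lceil\psi(x_0)\rceil,\quad d=\frac nK(G_t-H-\gamma),\quad h=\frac{\psi'(x_0)(x-x_0)}{M^2}.
$$

The quadruple $(j,m,s,M)$ is admissible, and $|d|\le CM$. Since $n/\Lambda=(n/K)^3$,

$$
\psi'=\Big(\frac nK\Big)^3\frac{\Psi'}{x+a},\qquad -\psi''=\Big(\frac nK\Big)^3\frac{\Psi'-\Psi''/\Lambda}{(x+a)^2}.
$$

Thus $(x-x_0)/(x_0+a)$ is of exact order $h/M$. The half-line $x\ge0$ becomes a half-line $h\ge-b_0$ with $b_0\le CM$. On $|h|\le R$ we have $z=z_0+o(1)$ and $\psi''(x)=(1+o(1))\psi''(x_0)$. Consequently,

$$
\frac{d^2\psi}{dh^2}=-(1+o(1))\,M\Big(\frac{H+\delta}H\Big)^3\le-M,
$$

so $\psi\le Q_0$ there.

On the same range, $F(x)=F(x_0)+o(1)$, by uniform continuity and the bound $xf(x)\le1$. Hence (2.8) gives $\lambda(nF-s+n/\ell)\le d$. Apply Lemma 2.3(i) to $\Phi_i=nF_{j+i}$ and $\Phi=nF$, and use (2.5) to replace $s$ by $\psi(x_0)$. The result is

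$$
u_{j+m}(z_0)\le U_{j,m}(\Psi(z_0))+\frac mK\{G_t-\gamma+\delta+o(1)\}.
$$

Since $m/K\to0$ and $\delta<\gamma$, this proves $(S_0)$.

*The induction step.* Assume $(S_{i-1})$. We may suppose that $m>2^im_0$. Write $m=m'+m''$ with $m'=\lfloor m/2\rfloor$, so that both parts lie in $[m_0,2^im_0]$. Put $\theta=m/K$ and $\nu=U_{j,m'}\circ\Psi-\Psi$. By $(S_{i-1})$,

$$
u_{j+m'}\le G_{j+m'}+g+\nu+\frac{(i-1)m'}{\ell^2K}. \tag{2.12}
$$

By (2.5) and (2.7), $\|\nu\|\le\ell^{-2}$ and

$$
|\nu(z)-\nu(z_0)|\le\ell m/n+\sigma|z-z_0|^{1/2},\qquad \sigma=C\ell\sqrt{m/n}.
$$

We dominate this oscillation by a small smooth function. Let

$$
\chi(y)=\ell^{-2}\big(\sqrt{\Lambda^{-2}+y^2}-\Lambda^{-1}\big)\ge\tfrac13\ell^{-2}\min(\Lambda y^2,|y|).
$$

Then $|\chi(\cdot-z_0)|_*\le C\ell^{-2}$, and

$$
\sup_y\{\sigma|y|^{1/2}-\chi(y)\}\le C\big(\sigma^2\ell^2+\sigma^{4/3}\ell^{2/3}\Lambda^{-1/3}\big)\le C\theta\big(\ell^4K/n+\ell^2m^{-1/3}\big).
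$$

The last expression is $O(\theta\ell^{-3})$, and so is $\ell m/n$. Thus, for large $n$,

$$
|\nu(z)-\nu(z_0)|\le\chi(z-z_0)+\frac\theta{2\ell^2}.
$$

By (2.12), $u_{j+m'}\le G_{j+m'}+\tilde g$ on $I$, where

$$
\tilde g=g+\chi(\cdot-z_0)+\nu(z_0)+\rho,\qquad \rho=\frac{(i-1)m'+m/2}{\ell^2K}.
$$

Since $|\tilde g-g|_*\le Ci_*\ell^{-2}\le1/\ell$, we may apply $(S_{i-1})$ with $\tilde g$ to the remaining $m''$ steps.

At $z_0$, the new bound $G_{j+m'}+\tilde g$ equals $U_{j,m'}(\Psi(z_0))+e$, where $e=(G_{j+m'}-G_j)(z_0)+\rho$ satisfies $|e|\le C\theta$. By (2.5),

$$
U_{j+m',m''}\big(U_{j,m'}(\Psi(z_0))+e\big)\le U_{j,m}(\Psi(z_0))+e+C\theta\ell\sqrt{K/n}.
$$

The last term is at most $\theta/(2\ell^2)$. The total error at $z_0$ is therefore at most

$$
\rho+\frac{(i-1)m''}{\ell^2K}+\frac\theta{2\ell^2}=\frac{im}{\ell^2K},
$$

which proves $(S_i)$.

For (ii), change the signs of $\delta$ and $\gamma$ in the definitions of $M$ and $d$, round $s$ down, and use Lemma 2.3(ii). In the induction step, subtract $\chi$ and $\rho$ instead of adding them. $\square$

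### 2.4. Remarks on the conditions

Write

$$
H(p,r)=\kappa p^{2/3}|r|^{-1/3},\qquad p>0>r.
$$

If $\Lambda=1$ and $G(t,z)=\varphi(t,x(z))$, then $K=n^{2/3}$ and $H_\Lambda G=H(\varphi_x,\varphi_{xx})$. Taking $a=1$, we can therefore apply Proposition 2.4 directly to functions $\varphi(t,x)$ with $\varphi_x>0>\varphi_{xx}$ on rectangles in $\{x>-1\}$. We do so unless another coordinate is specified.

The following barrier will be used twice. If $x_0>0$, $F(x_0)<1$ and $\delta>0$, there are $b>x_0+1$ and a quadratic $q$, with $q'>0>q''$ on $[-\frac12,b]$, such that

$$
q\ge F+2\delta\ \text{ on }[0,b],\qquad q\ge1+2\delta\ \text{ on }[b-1,b],\qquad q(x_0)=F(x_0)+3\delta. \tag{2.13}
$$

Indeed, a supporting line of $F$ at $x_0$ has positive slope. Choose $b$ so that the line exceeds $1$ at $b-1$, raise it by $3\delta$, and subtract a small multiple of $(x-x_0)^2$.

**Lemma 2.5.** *For all $k$ and $x$, $EF_k(x)\ge F(x)$. If $\lambda=0$, then $EF_k(x)$ is nondecreasing in $k$. Outside events of probability $O(n^{-2})$, uniformly in $x$,*

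$$
F_k\ge F-o(1)\ \text{ for } k\le n\ell^{-2},\qquad F_k\le F+o(1)\ \text{ for } k\le m_0.
$$

*Proof.* By (2.1),

$$
F_k(x)-F(x)\ge(1-\lambda)\{F_{k-1}(x)-F(x)\}+\xi_k,
$$

where $n\xi_k$ is conditionally a centered binomial variable. This gives the assertions about means. By Hoeffding's lemma, $P[F_k(x)<F(x)-\delta]\le e^{-2n\delta^2/k}$. Take $\delta=\ell^{-1/2}$, sum over $k$ and over the quantiles of $F$ of orders $i/n$, and use monotonicity in $x$.

Finally, (2.7) and the concavity of $F$ give $F_k\le F+2k\ell/\sqrt n$ on $\Omega_n$, by induction. $\square$

By the Borel–Cantelli lemma, $\Omega_n$ and the bounds of Lemma 2.5 hold for all large $n$, almost surely. The exceptional null set does not depend on any test function.

## 3. Drift and collapse of the iterated bootstrap

### 3.1. Generalities

For $\mu\ge0$, consider the equation

$$
u_\tau=H(u_x,u_{xx})+\mu(F-u),\qquad u(0,\cdot)=F,\qquad u(\cdot,0)=0. \tag{3.1}
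$$

We interpret it in the viscosity sense. An upper semicontinuous $w$ on $[0,\infty)^2$ is a *subsolution* if

$$
\varphi_\tau\le H(\varphi_x,\varphi_{xx})+\mu(F-w)
$$

at every local maximum of $w-\varphi$ with $\tau>0$ and $x\ge0$, for every $C^2$ function $\varphi$ with $\varphi_x>0>\varphi_{xx}$ at that point. A lower semicontinuous function is a *supersolution* if the reverse inequality holds at the corresponding local minima with $\tau>0$ and $x>0$.

A *solution* is a continuous function $u$ that is both a subsolution and a supersolution, takes the initial and boundary values in (3.1), is concave in $x$, and satisfies $F\le u\le1$. For such a function the subsolution condition at $x=0$ is automatic.

**Lemma 3.1.** *Let $w$ be a subsolution with values in $[0,1]$ and $w(0,\cdot)\le F$. Let $v$ be a supersolution that is concave in $x>0$ and satisfies $F\le v\le1$. Then $w\le v$ for $x>0$. In particular, (3.1) has at most one solution.*

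The proof is in the Appendix.

**Lemma 3.2.** *A solution of (3.1) cannot equal $F$ throughout a time interval $[0,\tau_0]$ with $\tau_0>0$.*

*Proof.* Being concave, $F$ has a second-order expansion at almost every point. Choose such a point $x_0>0$ with $f(x_0)>0$. A parabola with $\varphi_x>0>\varphi_{xx}$ touches $F$ locally from below at $x_0$. If $u=F$ on $[0,\tau_0]$, the supersolution condition gives $0\ge H(\varphi_x,\varphi_{xx})>0$. $\square$

### 3.2. The scaling limit

**Theorem 3.3.** *Suppose that $\lambda n^{2/3}\to\mu\in[0,\infty)$. Then (3.1) has a unique solution $u$, and for every $T<\infty$,*

$$
\max_{k\le Tn^{2/3}}\big\|F_k-u(kn^{-2/3},\cdot)\big\|\to0\quad\text{a.s.}
$$

*If $k/n^{2/3}\to\tau$, the density of $F_k$ converges to $u_x(\tau,\cdot)$ in $L_1$, a.s.*

*Proof.* Fix an outcome outside the null set of Section 2.4. Let $\overline u(\tau,x)$ and $\underline u(\tau,x)$ be the upper and lower limits of $F_k(y)$ as $n\to\infty$, $kn^{-2/3}\to\tau$ and $y\to x$ with $y\ge0$. These functions are upper and lower semicontinuous, respectively. By Lemma 2.5, $F\le\underline u\le\overline u\le1$.

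The functions $F_k$ are concave and have Lipschitz constant at most $1/x$ on $[x,\infty)$. Hence $\underline u$ is concave in $x>0$.

*The differential inequalities.* Suppose that $\overline u-\varphi$ has a local maximum at $(\tau_0,x_0)$ where the subsolution inequality fails. After adding a constant and $(\tau-\tau_0)^2+(x-x_0)^4$ to $\varphi$, we may assume that the maximum is strict and equals zero.

Choose a small rectangle centered at $(\tau_0,x_0)$ on which this is the only maximum, $\varphi_x>0>\varphi_{xx}$, and

$$
\varphi_\tau>H(\varphi_x,\varphi_{xx})+\mu(F-\varphi).
$$

For small $\gamma>0$, we have $\overline u\le\varphi-4\gamma$ on the initial side and on two fixed lateral strips, wherever $x\ge0$. By compactness, $\varphi-2\gamma$ satisfies (2.9) for large $n$. It also satisfies (2.8) if $\gamma$ is small enough.

Proposition 2.4(i) gives $\overline u(\tau_0,x_0)\le\varphi(\tau_0,x_0)-2\gamma$, a contradiction. So $\overline u$ is a subsolution. In the same way, Proposition 2.4(ii) shows that $\underline u$ is a supersolution.

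*The initial values.* Let $q$ be as in (2.13). For large $C$, the function $q(x)+Ct$ satisfies (2.8) and (2.9) on $[0,1]\times[-\frac12,b]$. Together with Lemma 2.5 for $k\le m_0$, this gives $\overline u(0,x_0)\le F(x_0)+3\delta$. Hence $\overline u(0,x)=F(x)$ for $x>0$, and also for $x=0$ by monotonicity.

*The boundary values.* Given $\delta>0$, choose $z_1\le0$ with $F(e^{z_1})\le\delta$. Use $\Lambda=1$ and a fixed $a\in(0,e^{z_1-4})$. On $[0,T]\times[\log a-1,z_1-3]$, let

$$
G(t,z)=2\delta+C(1+t)(z_1-z)^{-1/2}.
$$

Then $G_{zz}\le G_z/2$, so

$$
H_1G\le\kappa\{C(1+t)\}^{1/3}(z_1-z)^{-1/2}<G_t
$$

for a constant $C\ge4$ depending only on $T$. Moreover, $G\ge F(x(z))+\delta$ wherever $x(z)\ge0$, and $G\ge2$ near the right endpoint. Near the left endpoint, $u_j=-\infty$. Proposition 2.4(i) therefore gives

$$
\overline u(\tau,0)\le2\delta+C(1+T)(z_1-\log a)^{-1/2},\qquad 0<\tau<T.
$$

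Letting $a\to0$ and then $\delta\to0$ shows that $\overline u(\tau,0)=0$.

Lemma 3.1 now gives $\overline u=\underline u$. This function is continuous and solves (3.1), and by uniqueness it does not depend on the outcome. Equality of the two limits is equivalent to locally uniform convergence. Lemma 2.5 extends the uniformity to all $x$.

Derivatives of converging concave functions converge almost everywhere, so the last assertion follows from Scheffé's theorem. $\square$

### 3.3. The universal law of collapse

**Theorem 3.4.** *Suppose that $\lambda=0$, $k/n^{2/3}\to\infty$ and $k\le n(\log n)^{-500}$. Then a.s., for every $\zeta>0$,*

$$
F_k\big(e^{-\zeta k^3/n^2}\big)\to\min\Big\{1,\Big(\frac{4\kappa^3}{27\zeta}\Big)^{1/2}\Big\}.
$$

Equivalently, if $X$ is drawn from $F_k$, the conditional law of $n^2k^{-3}\log(1/X)$ converges to that of $4\kappa^3/(27Y^2)$, with $Y$ uniform on $(0,1)$. This is (1.3).

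*Proof.* Take $\Lambda=k^3/n^2\to\infty$, so that $K=k$ and $t_k=1$. For fixed $G$ with $G_z>0$, we have $H_\Lambda G\to\kappa G_z^{1/3}$ uniformly. Put $\beta=(4\kappa^3/27)^{1/2}$.

For the upper bound, let $\beta'>\beta$, $\delta>0$ and $a=e^{-2\zeta\Lambda}$. Define

$$
G(t,z)=\delta+\beta'(t+\delta)^{3/2}|z|^{-1/2}\quad\text{on }[0,1]\times[-2\zeta-1,z_1].
$$

Here $z_1\in(-\zeta,0)$ is so close to zero that $G\ge2$ near $z_1$. Direct calculation gives

$$
\frac{G_t}{\kappa G_z^{1/3}}=(\beta'/\beta)^{2/3}>1.
$$

For large $n$, $u_0\le F(e^{\Lambda z_1})\le\delta$. Near the left endpoint, $u_j=-\infty$. So Proposition 2.4(i) applies. The point $x=e^{-\zeta\Lambda}$ has coordinate $z=-\zeta+o(1)$, and hence

$$
\limsup F_k(e^{-\zeta\Lambda})\le G(1,-\zeta).
$$

The right side tends to $\beta\zeta^{-1/2}$ as $\delta\downarrow0$ and $\beta'\downarrow\beta$.

For the lower bound, let $a=0$, $A>0$, $0<v<\kappa A^{1/3}$ and $0<\delta<\frac12$. Choose a smooth function $\psi\le1-\delta$ with $0<\psi'\le1$ and $\psi(y)=y$ for $y\le1-2\delta$. Define

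$$
G(t,z)=\psi(Az+vt-\delta)\quad\text{on }[0,1]\times[z_2,2],
$$

where $z_2<-\zeta$ is so negative that $G\le-1$ near $z_2$. Then

$$
G_t=v\psi'<\kappa(A\psi')^{1/3}=\kappa G_z^{1/3}.
$$

Initially, $G\le0$ for $z\le\delta/A$, while $F(e^{\Lambda z})\to1$ uniformly for $z\ge\delta/A$. By Lemma 2.5, $u_j\ge1-\delta/2$ on $[1,2]$ for all $j\le k$ and large $n$. Proposition 2.4(ii) gives

$$
\liminf F_k(e^{-\zeta\Lambda})\ge\min(1-2\delta,\ v-A\zeta-\delta).
$$

Let $\delta\downarrow0$ and $v\uparrow\kappa A^{1/3}$, and note that $\sup_{A>0}(\kappa A^{1/3}-A\zeta)=\beta\zeta^{-1/2}$. $\square$

**Corollary 3.5.** *Let $\lambda=0$, and let $k=k_n$ be any sequence.*

(i) *$\|F_k-F\|\to0$ in probability if and only if $k=o(n^{2/3})$.*

(ii) *$F_k(x)\to1$ in probability for every $x>0$ if and only if $k/n^{2/3}\to\infty$.*

*Proof.* (i) Sufficiency follows from Theorem 3.3. Suppose that $k\ge\tau_0n^{2/3}$ along a subsequence, with $\tau_0>0$. By Lemma 3.2, $u(\tau,x)>F(x)$ for some $\tau\le\tau_0$ and some $x$. By Lemma 2.5, along that subsequence,

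$$
EF_k(x)\ge EF_{\lfloor\tau n^{2/3}\rfloor}(x)\to u(\tau,x)>F(x).
$$

(ii) If $k/n^{2/3}\to\infty$, apply Theorem 3.4 to $k'=\min(k,\lfloor n^{0.9}\rfloor)$ with $\zeta=4\kappa^3/27$. This gives $EF_k(x)\ge EF_{k'}(x)\to1$ for every $x>0$. Otherwise, $k/n^{2/3}\to\tau<\infty$ along a subsequence, and $u(\tau,x)<1$ for small $x$. $\square$

## 4. Consistent methods

Let $F_k^{\rm e}$ denote the chain (2.1) with the majorant omitted. When $\lambda=0$, this is the iterated EDF bootstrap, $F_k^{\rm e}=U_{0,k}\circ F$. Its value at $x$ has mean $F(x)$ and variance $F(x)\{1-F(x)\}\{1-(1-1/n)^k\}$. It is therefore consistent for all $k=o(n)$.

### 4.1. Confidence intervals from short runs

Starting from the data, run the NPMLE and EDF bootstraps side by side, with the same uniform random numbers in each generation. This produces $F_k$ and $F_k^{\rm e}$ without knowledge of $F$. Their difference identifies the unknown scale in (1.1). Put

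$$
D_n=\frac{n^{2/3}}k\{F_k(t_0)-F_k^{\rm e}(t_0)\},\qquad \hat\sigma_n=\frac{4^{1/3}\kappa\tilde f_n(t_0)}{D_n}.
$$

**Theorem 4.1.** *Suppose that $f$ is continuously differentiable near $t_0>0$ and $f'(t_0)<0$. Let $\lambda=0$, $k\ge(\log n)^{31}$ and $k=o(n^{2/3})$. Then a.s.*

$$
D_n\to\kappa f(t_0)^{2/3}|f'(t_0)|^{-1/3},\qquad \hat\sigma_n\to|4f(t_0)f'(t_0)|^{1/3}.
$$

*Consequently, if $P[|\mathbb C|\le c_\alpha]=1-\alpha$, the interval $\tilde f_n(t_0)\pm n^{-1/3}\hat\sigma_nc_\alpha$ has limiting coverage $1-\alpha$.*

*Proof.* The assumptions imply that $f(t_0)>0$. Let $H_0=H(f(t_0),f'(t_0))$, fix $\delta>0$, and define

$$
\varphi^\pm(t,x)=F(x)\pm(x-t_0)^4+(H_0\pm\delta)t.
$$

On a small interval about $t_0$, we have $\varphi^\pm_x>0>\varphi^\pm_{xx}$ and $|H(\varphi^\pm_x,\varphi^\pm_{xx})-H_0|\le\delta/2$. Also $\varphi^-\le F\le\varphi^+$ at time zero, with a positive gap near the endpoints. By Theorem 3.3, the lateral conditions in (2.9) hold up to a small fixed time $t''$, for large $n$.

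Apply the two parts of Proposition 2.4 at $x=t_0$, with $j_0=0$ and $m=k$. They give

$$
\big|F_k(t_0)-U_{0,k}(F(t_0))-H_0kn^{-2/3}\big|\le(\delta+1/\ell)\,kn^{-2/3}.
$$

Thus $D_n\to H_0$ a.s. The remaining assertions follow from the strong consistency of $\tilde f_n(t_0)$ and from (1.1). $\square$

A closed form for $\kappa$ is not needed here. If $D_n$ is computed at $t_0=1$ from a simulated standard exponential sample, the theorem gives $e^{1/3}D_n\to\kappa$ a.s.

### 4.2. Adding fresh data

For the EDF chain with $\lambda>0$,

$$
\operatorname{Var}F_k^{\rm e}(x)\le(1-\lambda)^2\operatorname{Var}F_{k-1}^{\rm e}(x)+\frac1{4n}.
$$

The variance never exceeds $1/(4n\lambda)$, so all generations are consistent as soon as the expected number $n\lambda$ of fresh observations tends to infinity. The NPMLE needs many more.

**Theorem 4.2.** *For every $F$,*

$$
\sup_{k\ge0}E\|F_k-F\|\to0\quad\text{if and only if}\quad n\lambda/n^{1/3}\to\infty.
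$$

*Proof.* If the condition fails, then $\lambda n^{2/3}\to\mu<\infty$ along a subsequence. Theorem 3.3 and Lemma 3.2 show that the supremum does not tend to zero.

Conversely, let $K=n^{2/3}$ and suppose that $\lambda K\to\infty$. Fix $x_0$, $\delta\in(0,1)$ and $q$ as in (2.13). Both $q(x)$ and $q(x)+\delta^t$ exceed $F$ by at least $2\delta$ on $[0,b]$. For small $\gamma$, the term containing $\lambda K$ in (2.8) therefore tends to $-\infty$. So both functions satisfy (2.8) and the lateral condition on $[0,2]\times[-\frac12,b]$.

For $m_0\le k\le\lceil K\rceil$, apply Proposition 2.4(i) with $q$. For $k<m_0$, use Lemma 2.5. For $k>\lceil K\rceil$, restart the chain at generation $k-\lceil K\rceil$ and use $q+\delta^t$, which initially dominates every distribution function on $[0,b]$. The shifted sequence of uniform EDFs has the same law as the original sequence.

In all three cases,

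$$
F_k(x_0)\le F(x_0)+4\delta+o(1)
$$

with probability $1-O(n^{-2})$, uniformly in $k$. Hence $\sup_kE[F_k(x_0)-F(x_0)]_+\to0$. The same is trivially true if $F(x_0)=1$.

Since $EF_k(x_0)\ge F(x_0)$, it follows that $\sup_kE|F_k(x_0)-F(x_0)|\to0$. Monotonicity and a finite grid of quantiles of $F$ give the uniform statement. $\square$

## 5. Discussion

The defect that Sen, Banerjee and Woodroofe found in one step of the NPMLE bootstrap is too small to affect the consistency of the fitted distribution function. It nevertheless determines the long-run behavior of the chain. Sampling errors are centered and accumulate to order $\sqrt{k/n}$. The corrections made by the concave majorant all have the same sign and accumulate to order $kn^{-2/3}$. The second effect reaches order one while the first is still negligible, which explains why the limit is deterministic.

Equation (1.2) is parabolic, since $H(p,r)$ increases with $r<0$. Nearly flat parts of the density move fastest. At later times the mass spreads over many orders of magnitude. On the logarithmic scale the second derivative then drops out, leaving $G_t=\kappa G_z^{1/3}$, and every $F$ looks like the same unit step. This is the source of the universality in Theorem 3.4.

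Several questions remain open. We have not computed $\kappa$, identified the fluctuations about $u$, or described the profile when $k$ is of order $n$. The run length in Theorem 4.1 must be chosen by the user, and we make no claim about the finite sample accuracy of the interval. Isotonic regression and the current status model have the same local Brownian problem. We expect analogous limits there, with the same constant $\kappa$, but have not proved them.

## Appendix

An event has *overwhelming probability* if its complement has probability $O(n^{-p})$ for every $p$. All such bounds below are uniform in the indices. Write $\omega(y)=\ell(1+\sqrt y)$.

**Lemma A.1.** *Let $m\ge10$, and suppose that $|\mathbb W_j(h)|\le m\ell+h^2/m^3$ for all $h$ and all $j\le m$. Let $\mathbb Z_j^R$ be the Brownian iteration with $L_{[-R,R]}$ in place of $L_{\mathbb R}$. If $R\ge5e^6m^2\sqrt\ell$, then $\mathbb Z_m^R(0)=\mathbb Z_m(0)$.*

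*Proof.* Put $A=m^2\ell$ and $\delta=m^{-2}$. By induction, each $Y=\mathbb Z_{j-1}+\mathbb W_j$ with $j\le m$ satisfies $|Y(h)+h^2/2|\le A+\delta h^2$.

The value $L_{\mathbb R}Y(x)$ is attained by a chord over an interval $[c-d,c+d]$ containing $x$, and this chord majorizes $Y$. Evaluating at $c$ gives

$$
(\tfrac12-\delta)d^2\le2A+2\delta c^2\le2A+4\delta x^2+4\delta d^2.
$$

Hence $2d\le5\sqrt A+6|x|/m$.

Let $r_0=0$ and $r_{i+1}=(1+6/m)r_i+5\sqrt A$, so that $r_m\le R$. Since $\mathbb Z_j^R\le\mathbb Z_j$, induction on $j$ shows that the two functions agree on $[-r_{m-j},r_{m-j}]$. $\square$

*Proof of Lemma 2.2.* Fix integers $s,s'$ with $0\le s'-s\le n$, and let $\Delta_i=\Pi_{j,i}(s')-\Pi_{j,i}(s)$. Given the past, $\Delta_{i+1}$ is binomial with parameters $n$ and $\Delta_i/n$. Thus

$$
E[e^{\theta\Delta_{i+1}}\mid\Delta_i]\le\exp\{(e^\theta-1)\Delta_i\}.
$$

If $|\theta|\le1/(4m)$ and $i\le m$, the $i$th iterate of $\theta\mapsto e^\theta-1$ lies in $[\theta,\theta+4i\theta^2]$. Therefore

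$$
Ee^{\theta(\Delta_m-\Delta_0)}\le e^{4m\theta^2\Delta_0}.
$$

Taking $|\theta|^{-1}=4(m+\sqrt{m\Delta_0})$ shows that, with overwhelming probability,

$$
|\Delta_m-\Delta_0|\le\frac\ell{10}\big(m+\sqrt{m\Delta_0}\big).
$$

By periodicity, only polynomially many choices of $j,m,s,s'$ need be considered. Monotonicity extends the bound to real arguments and gives (2.5).

Now fix an admissible quadruple. Put $s_i=\Pi_{j,i}(s)$ and

$$
\xi_i(y)=\Pi_{j+i}(s_{i-1}+y)-s_i-y,\qquad Y_i(h)=\frac{Q_i(h)-s_i-M^2h}M.
$$

Then $Y_0(h)=-h^2/2$, and $Y_i$ is the least concave majorant on $[-R,R]$ of

$$
h\mapsto Y_{i-1}(h)+M^{-1}\xi_i\big(M^2h+MY_{i-1}(h)\big).
$$

If (2.5) holds, induction gives

$$
|Y_i(h)+h^2/2|\le2i\ell\sqrt R\le R^2/2,\qquad i\le m. \tag{A.1}
$$

Indeed, the argument of $\xi_i$ is then at most $2M^2R$ in absolute value, and $\omega(2M^2R)\le2\ell M\sqrt R$.

The uniform distribution on a circle is invariant under rotation. Hence the processes $\xi_i$ are independent copies of $y\mapsto\Pi_1(y)-y$.

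Komlós, Major and Tusnády (1975) construct a Brownian motion $B$ such that

$$
P\Big[\sup_{0\le y\le n}\big|\Pi_1(y)-y-B(y)+yB(n)/n\big|>C\log n+z\Big]\le Ce^{-cz},
$$

with absolute constants $C,c>0$. Recenter this coupling at $n/2$. On an enlarged space, we obtain independent two-sided Brownian motions $B_i$ such that, with overwhelming probability,

$$
|\xi_i(y)-B_i(y)|\le\ell(1+|y|/\sqrt n),\qquad |y|\le n/2,\quad i\le m.
$$

Set $\mathbb W_i(h)=B_i(M^2h)/M$. For $|h|\le R$,

$$
\big|M^{-1}\xi_i(M^2h+MY_{i-1}(h))-\mathbb W_i(h)\big|\le\frac{\omega(MR^2)+\ell(1+M^2R/\sqrt n)}M=o(1).
$$

Since the majorant is a contraction, $Y_m(0)=\mathbb Z_m^R(0)+o(m)$.

By the tail bound for $D$ in Section 2.1, the hypothesis of Lemma A.1 holds with overwhelming probability. Also $R\ge\ell^{66}$ is large enough for that lemma. Proposition 2.1 now shows that, for each fixed $\varepsilon>0$, $|Y_m(0)-\kappa m|\le\varepsilon m$ with overwhelming probability.

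There are only polynomially many admissible quadruples, with $s$ taken modulo $n$. A union bound, with $\varepsilon_n$ tending to zero sufficiently slowly, gives (2.6). $\square$

*Proof of Lemma 2.3.* Put $e_i^\pm=i(d\pm\varepsilon M/2)$. By (2.7) and (A.1), $|Q_i+e_i^\pm-s|\le n/\ell$ on $[-R,R]$ for large $n$. By (2.5), if $|e|\le CmM$, then

$$
|\Pi_{j+i}(y+e)-\Pi_{j+i}(y)-e|\le\omega(CmM)\le\varepsilon M/2. \tag{A.2}
$$

For (ii), suppose that $\Phi_{i-1}\ge Q_{i-1}+e_{i-1}^-$ on $[-R,R]$. The hypothesis on $\Phi$ gives

$$
(1-\lambda)\Phi_{i-1}+\lambda\Phi\ge Q_{i-1}+e_{i-1}^-+d
$$

there. By (A.2) and monotonicity, $\Phi_i\ge Q_i+e_i^-$. Induction and (2.6) complete the proof of (ii).

For (i), put $r=R/(2m)$ and $R_i=R-2ri$. We show by induction that

$$
\Phi_i\le Q_i+e_i^+\quad\text{on } J\cap[-R_i,R_i].
$$

The case $i=m$, together with (2.6), gives the result. Write

$$
\Pi=\Pi_{j+i},\qquad A=(1-\lambda)\Phi_{i-1}+\lambda\Phi,\qquad B=Q_{i-1}+e_{i-1}^++d.
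$$

As above, the induction hypothesis gives $A\le B$ on $J\cap[-R_{i-1},R_{i-1}]$. In view of (A.2), it suffices to prove that

$$
L_J(\Pi\circ A)(x)\le L_{[-R,R]}(\Pi\circ B)(x),\qquad x\in J\cap[-R_i,R_i]. \tag{A.3}
$$

Certainly $\Pi(A(x))\le\Pi(B(x))$. So consider $h_1<x<h_2$ in $J$. Let $c$ be the chord of $\Pi\circ A$ over $[h_1,h_2]$, and let $l$ be the chord of $A$. Then $l\le A$ on this interval, and $l$ has slope $p\ge0$.

For $h=(1-\theta)h_1+\theta h_2$ with $0\le\theta\le1$, the bound (2.5) and the concavity of $\omega$ give

$$
c(h)-\Pi(l(h))\le(1-\theta)\omega(p(h-h_1))+\theta\omega(p(h_2-h))\le\omega(2p(h-h_1)). \tag{A.4}
$$

If $h\le R$, the right side is at most $\omega(CpM)$, because $h_1\ge-C_0M$.

We claim that $\Pi(B(h))\ge c(h)$ for some $h\in(x,x+2r]$. If $h_2\le x+2r$, take $h=h_2$. Otherwise, take $h=x+r$ and put $g=B(h)-l(h)$.

On $[x,x+2r]$ we have $l\le B$. By (A.1), the function $B$ differs from $Q_0$ plus a constant by $O(Mm\ell\sqrt R)=o(Mr^2)$. Hence

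$$
g\ge B(x+r)-\tfrac12\{B(x)+B(x+2r)\}\ge Mr^2/4
$$

and

$$
g\ge pr+B(x+r)-B(x+2r)\ge(p-2M^2)r.
$$

Thus $p\le2M^2+g/r$, and

$$
\frac{\omega(CpM)+\omega(g)}g\le C\ell\Big(\frac{M^{3/2}}g+\sqrt{\frac M{rg}}\Big)\le C\ell\big(m^2M^{-1/6}+r^{-3/2}\big)\to0.
$$

For large $n$, (2.5) and (A.4) therefore give

$$
\Pi(B(h))\ge\Pi(l(h))+g-\omega(g)\ge c(h),
$$

as claimed.

The same argument on $[x-2r,x]$ produces a point of $[x-2r,x)$ at which $\Pi\circ B\ge c$. It follows that $c(x)\le L_{[-R,R]}(\Pi\circ B)(x)$. Taking the supremum over chords proves (A.3). $\square$

*Proof of Lemma 3.1.* We use the theorem on sums [Crandall, Ishii and Lions (1992), Theorem 3.2] in the following form. Let $w_1$ and $-w_2$ be upper semicontinuous on locally compact subsets of $\mathbb R^2$. Suppose that $w_1(\xi)-w_2(\xi')-\alpha|\xi-\xi'|^2/2$ has a local maximum at $(\xi,\xi')$. Then there are symmetric matrices $X\le Y$ with the following two properties. The pair $(\alpha(\xi-\xi'),X)$ is a limit of gradients and Hessians of $C^2$ functions touching $w_1$ from above at points $\xi_i\to\xi$ with $w_1(\xi_i)\to w_1(\xi)$. The pair $(\alpha(\xi-\xi'),Y)$ is such a limit for functions touching $w_2$ from below near $\xi'$.

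Since $v$ is continuous in $x>0$, it suffices to show that $w(\tau,x)\le v(\tau,x+\eta)$ for every $\eta>0$. If this fails, there are $T,\varepsilon>0$ such that

$$
\theta:=\sup_{0\le\tau<T,\ x\ge0}\Big\{w(\tau,x)-v(\tau,x+\eta)-\frac\varepsilon{T-\tau}\Big\}>0.
$$

For $\alpha\ge1$, maximize

$$
w(\tau,x)-\frac\varepsilon{T-\tau}-v(\sigma,y+\eta)-\frac\alpha2\{(\tau-\sigma)^2+(x-y)^2\}
$$

over $0\le\tau<T$, $0\le\sigma\le T$, $x\ge0$ and $y\ge-\eta/2$. Wherever this expression is at least $\theta/2$, we have

$$
F(y+\eta)\le1-\theta/2,\qquad T-\tau\ge\varepsilon,\qquad (\tau-\sigma)^2+(x-y)^2\le2/\alpha.
$$

So the maximum is attained in a fixed compact set.

As $\alpha\to\infty$, the two maximizing points have a common limit along a subsequence. By semicontinuity, $\theta$ is attained at that limit. Its time coordinate is positive, since $w(0,x)\le F(x)\le v(0,x+\eta)$. We may therefore fix $\alpha$ so that $0<\tau,\sigma<T$ and $|x-y|<\eta/2$.

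Put $q=\alpha(\tau-\sigma)$ and $p=\alpha(x-y)$. The concave function $v(\sigma,\cdot)$ is touched from below at $y+\eta$ by a parabola of slope $p$, so its derivative there is $p$. Its value there is less than $1$ and its limit at infinity is $1$. Hence $p>0$.

Take $X\le Y$ from the theorem on sums. The second space derivative of a function touching from below may be decreased at will. The supersolution property therefore gives

$$
q\ge H(p,r)+\mu\{F(y+\eta)-v(\sigma,y+\eta)\}\qquad\text{for all } r<\min(Y_{22},0).
$$

Since $H(p,r)\to\infty$ as $r\uparrow0$, we must have $Y_{22}<0$. The inequality then also holds at $r=Y_{22}$. As $X_{22}\le Y_{22}<0$, the subsolution property gives

$$
q+\frac\varepsilon{(T-\tau)^2}\le H(p,X_{22})+\mu\{F(x)-w(\tau,x)\}.
$$

These two inequalities are incompatible, because $H(p,X_{22})\le H(p,Y_{22})$, $F(x)\le F(y+\eta)$ and $w(\tau,x)>v(\sigma,y+\eta)$. $\square$
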